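# Dimension-free Concentration of Information Densities for Log-Concave Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The information content of a log-concave vector in $\mathbb R^d$ has variance at most $d$, and the dimension disappears when the potential is exp-concave. We show that for the information which a noisy observation carries about a signal, log-concavity alone suffices. If $X$ and $N$ are independent and log-concave, the information density of $(X,X+N)$ has variance at most $12$ times the mutual information, with corresponding Bernstein tails, in every dimension. This rests on a sharp comparison between the Rényi information of order $\alpha$ and the Shannon information of the signal $\alpha X$. For arbitrary jointly log-concave pairs we prove the variance bound up to a logarithm of the smaller dimension. Consequences include an almost sure equipartition theorem without stationarity, and high-probability regret bounds for exponential weights in Bayesian linear models.

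**Keywords:** Dimension-Free Concentration, Log-Concave Measures, Information Density, Rényi Information, Prékopa's Theorem

## 1. Introduction

This paper concerns the **information density** of a pair of random vectors,
$$\imath(X;Y)=\log\frac{dP_{XY}}{d(P_X\otimes P_Y)}(X,Y),$$
and its fluctuations around its mean, the mutual information $I(X;Y)$. Information-theoretic arguments usually compute the mean. However, the error of a code, the size of a credible region and the regret of a Bayesian predictor are governed by the random variable itself.

For **log-concave** measures, the available results pass through the information content $-\log f(X)$ of a single vector. Bobkov and Madiman (2011) showed that it concentrates, and Fradelizi et al. (2016) found the optimal bounds. The fluctuations can be as large as the square root of the dimension. Hsieh and Cevher (2018) asked when the dimension can be removed, and showed that exp-concavity of the potential is sufficient.

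These results say little about a typical high-dimensional problem. Exp-concavity forces a bounded support, so it excludes Gaussian and Laplace distributions. The general bound is vacuous once $I(X;Y)$ is below the square root of the dimension, which already happens in regression with a fixed number of parameters and many observations. We show that the right scale is set by the mutual information.

> **Main result (informal statement):** *Let $Y=X+N$, where the signal $X$ and the noise $N$ are independent and log-concave. Then $\imath(X;Y)$ fluctuates by at most a universal multiple of $\sqrt{I(X;Y)}$. No dimension, smoothness or curvature parameter enters.*

The proof trades large deviations for a change of signal strength. Two applications of Prékopa's theorem bound each exponential moment of $\imath(X;Y)$ by the ordinary mutual information of an amplified or attenuated signal. It remains to exclude a sudden jump of the mutual information under amplification. We do so by applying the same bound again, with the output $Y$ in the role of the noise.

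Section 2 fixes notation. Section 3 states the results, discusses their sharpness and draws first consequences. Section 4 gives three applications, and Section 5 contains the proofs.

## 2. Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, $h$ for differential entropy, and $\operatorname{sd}$ for standard deviation. Logarithms are natural. Convex functions may take the value $+\infty$, and $C$ denotes a universal constant.

### 2.2 Log-Concavity and Information

A random vector is *log-concave of dimension $k$* if it has a density $e^{-V}$, with $V$ convex, on a $k$-dimensional affine subspace. Such a density is bounded and decays exponentially, so all moments and the entropy are finite. Linear images and independent sums of log-concave vectors are log-concave.

We use four standard facts.

* **Prékopa's theorem** (Prékopa, 1973). If $W(x,z)$ is convex, then $z\mapsto-\log\int e^{-W(x,z)}dx$ is convex. Hence so is $z\mapsto-\log\mathbb E e^{-W(X,z)}$ for log-concave $X$.
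* **Perspectives.** If $W$ is convex, then $(z,s)\mapsto sW(z/s)$ is convex on $\{s>0\}$.
* **Gibbs' inequality.** For an integrable $q\ge0$,
$$h(Z)\le-\mathbb E\log q(Z)+\log\textstyle\int q.\tag{1}$$
* **The Donsker–Varadhan inequality.** If $\psi$ is bounded above, $\psi(X,Z)$ is integrable and $m(z)=\mathbb Ee^{\psi(X,z)}$, then
$$\mathbb E\psi(X,Z)-\mathbb E\log m(Z)\le I(X;Z).\tag{2}$$

## 3. Dimension-Free Concentration of Information Densities

Section 3.1 reviews what is known, and Section 3.2 states three theorems. Section 3.3 gives an extremal example and two counterexamples, and Section 3.4 lists direct consequences. The theorems are proved in Section 5.

### 3.1 Previous Art

**Theorem 1 (Concentration of the Information Content).** *Let $X$ have the log-concave density $e^{-V}$ on $\mathbb R^d$.*

1. *$\operatorname{Var}V(X)\le d$ (Nguyen, 2014; Wang, 2014; Fradelizi et al., 2016).*
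2. *If $e^{-\eta V}$ is concave on its support, then $\operatorname{Var}V(X)\le1/\eta$ (Hsieh and Cevher, 2018).*

Both bounds come with exponential tails. Fradelizi et al. (2020) treat the wider class of convex measures.

An information density is a signed sum of information contents, so Theorem 1 bounds its variance by a multiple of the total dimension. Hsieh and Cevher (2018, Section 3.4) record the resulting tail bound, and make it dimension-free when the joint potential and both marginal potentials are exp-concave.

This approach ignores cancellation between the terms. For jointly Gaussian vectors the cancellation is explicit. If $r_j$ are the canonical correlations, then $\operatorname{Var}\imath=\sum r_j^2\le2I(X;Y)$ (Pinsker, 1964). We know of no earlier analogue for general log-concave signals and noises.

Two recent dimension-free results do not directly provide one. The Kannan–Lovász–Simonovits inequality (Bizeul et al., 2026; Balasubramanian and Kasiviswanathan, 2026) needs a square-integrable gradient, which $\imath$ lacks already for two uniform variables on $[0,1]$. The comparison of weak and strong moments (Zhang, 2026) concerns seminorms, whereas $\imath$ is a difference of convex functions.

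### 3.2 Our Results

**Definition 2.** A *log-concave channel* is a pair $(X,Y)$ with $Y=X+N$, where $X$ and $N$ are independent vectors in $\mathbb R^d$, the signal $X$ is log-concave of dimension $k\ge1$, and the noise $N$ has a log-concave density $f=e^{-V}$ on $\mathbb R^d$. Its *information curve* is
$$I(t)=I(X;tX+N)=h(tX+N)-h(N),\qquad t>0.$$
We abbreviate $I=I(1)$ and $\imath=\imath(X;Y)$. The *number of degrees of freedom*, $\mathrm{df}$, is the left derivative of $I(t)$ at $t=1$.

The derivative exists by Lemma 10. For standard Gaussian noise, the I-MMSE formula (Guo et al., 2005) gives $\mathrm{df}=\mathbb E\operatorname{tr}\operatorname{Cov}(X\mid Y)$. This is the expected divergence of the posterior mean, which explains the name. Since $X$ may be a linear image $A\theta$, the definition covers all linear models with a log-concave prior and log-concave noise.

#### 3.2.1 A Sharp Comparison of Rényi and Shannon Information

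For $\alpha>0$ with $\alpha\ne1$, the Rényi information of Sibson (1969) is
$$I_\alpha(X;Y)=\frac{\alpha}{\alpha-1}\log\int\big(\mathbb Ef(y-X)^\alpha\big)^{1/\alpha}dy.$$

**Theorem 3.** *For every log-concave channel:*

1. *$I_\alpha(X;Y)\le I(\alpha)$ for $\alpha>1$, and $I_\alpha(X;Y)\ge I(\alpha)$ for $0<\alpha<1$.*
2. *For $0<\lambda<1$,*
$$\log\mathbb Ee^{\lambda\imath}\le\lambda\,I\Big(\frac1{1-\lambda}\Big),\qquad\log\mathbb Ee^{-\lambda\imath}\le-\lambda\,I(1-\lambda).$$
3. *$\operatorname{Var}\imath\le2\,\mathrm{df}\le2k$.*

The ambient dimension $d$ has disappeared. Part 1 and the bound $\operatorname{Var}\imath\le 2\,\mathrm{df}$ are attained at every signal strength (Section 3.3).

#### 3.2.2 Concentration at the Scale of the Mutual Information

The main theorem shows that the information curve grows at most polynomially. This removes the dimension $k$ as well.

**Theorem 4.** *For every log-concave channel:*

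1. *The function $t\mapsto I(t)/t^6$ is nonincreasing.*
2. *$\operatorname{Var}\imath\le12\,I$.*
3. *$\log\mathbb Ee^{\lambda(\imath-I)}\le6I\lambda^2$ for $|\lambda|\le1/3$. Consequently, for all $r>0$,*
$$\mathbb P\big(|\imath-I|\ge r\big)\le2\exp\Big(-\min\Big(\frac{r^2}{24I},\frac r6\Big)\Big).$$

The tail bound has the same form as that of Fradelizi et al. (2016), with $I$ in place of the dimension.

#### 3.2.3 Arbitrary Jointly Log-Concave Pairs

Without the additive structure we lose one logarithm.

**Theorem 5.** *Let $(X,Y)$ have a log-concave density on $\mathbb R^k\times\mathbb R^m$. Then*
$$\operatorname{Var}\imath(X;Y)\le C\big(1+I(X;Y)\big)\log(2k).$$

By symmetry, $k$ may be taken to be the smaller dimension. We do not know whether the logarithm is necessary.

### 3.3 Sharpness and Two Counterexamples

Let $d=1$, $N=E_1$ and $X=-\sigma E_2$, where $E_1,E_2$ are independent standard exponential variables and $\sigma>0$. Direct integration gives
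$$\mathbb Ef(y-X)^\alpha=\frac{e^{-\alpha y_+-y_-/\sigma}}{1+\alpha\sigma}.$$
It follows that $I(t)=\log(1+\sigma t)$ and $I_\alpha(X;Y)=\log(1+\alpha\sigma)$. So Theorem 3(1) is an equality for all $\alpha$ and $\sigma$.

In this example $\imath-I=Y_-/\sigma-\min(E_1,\sigma E_2)$, and the two terms are independent. With $q=\sigma/(1+\sigma)=\mathrm{df}$, their variances are $2q-q^2$ and $q^2$. Hence $\operatorname{Var}\imath=2\,\mathrm{df}$. Letting $\sigma\to0$ shows that the best constant in Theorem 4(2) is at least $2$. Products give the same conclusions in every dimension.

The same example has $\mathbb Ee^{\imath}=\infty$. Thus sub-Gaussian concentration is false, even in dimension one.

Log-concavity of the signal cannot be dropped. Let $N$ and $G$ be independent standard Gaussian vectors in $\mathbb R^d$, and let $X=BG$ for an independent fair bit $B$. By the chain rule,
$$0\le\mathbb E[\imath\mid B]-B\,\tfrac d2\log2\le\log2 .$$
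So $I$ is of order $d$, while $\operatorname{Var}\imath$ is at least of order $d^2$.

### 3.4 Immediate Consequences

At high signal strength, Theorem 3 becomes a statement about information contents.

**Corollary 6 (Conditional Information Content).** *Let $(U,Z)$ have a log-concave density $f$ on $\mathbb R^k\times\mathbb R^m$, with $m\ge0$. Then $\operatorname{Var}\log f(U\mid Z)\le k$.*

*Proof.* Let $E$ have $k$ independent standard exponential coordinates, and call its density $p$. Take $N=(U,Z)$ and $X=(tE,0)$, and let $g$ be the density of $Y$. By dominated convergence, almost surely as $t\to\infty$,
$$t^kg(Y)=\int f(u,Z)\,p\Big(E+\frac{U-u}t\Big)du\longrightarrow f_Z(Z)\,p(E).$$
Hence $\imath-k\log t\to\log f(U\mid Z)+\sum_jE_j$. Variance is lower semicontinuous under almost sure convergence, so Theorem 3(3) gives $\operatorname{Var}\log f(U\mid Z)+k\le2k$. ∎

This unifies the two parts of Theorem 1. The case $m=0$ is part 1. For part 2 with $\eta=1/k$, let $(U,Z)$ be uniform on the convex set $\{(u,z):V(z)<\infty,\ u\in[0,e^{-V(z)/k}]^k\}$. Then $Z$ has density $e^{-V}$ and $\log f(U\mid Z)=V(Z)$.

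The next result is an equipartition theorem. Those of Cover and Pombra (1989) and Bobkov and Madiman (2011) normalize by the number of observations. As in Pinsker's Gaussian theory, we normalize by the information, however slowly it grows.

**Corollary 7 (Information Stability).** *Let $(X_j)_{j\ge1}$ and $(N_j)_{j\ge1}$ be independent processes whose first $n$ terms form a log-concave channel for every $n$. Let $\imath_n$ be its information density and $I_n=\mathbb E\imath_n$. If $I_n\to\infty$, then $\imath_n/I_n\to1$ almost surely and in $L^2$.*

*Proof.* Convergence in $L^2$ follows from Theorem 4(2).

Let $\mathcal F_n$ be generated by the whole signal and the first $n$ outputs. The increment $\imath_{n+1}-\imath_n$ is a conditional log-likelihood ratio, so $\mathbb E[e^{\imath_n-\imath_{n+1}}\mid\mathcal F_n]\le1$. Thus $e^{-\imath_n}$ is a supermartingale, $\imath_n$ is a submartingale, and $I_n$ is nondecreasing.

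Fix $\epsilon>0$. For $j\ge1$, let $[a,b]$ be the set of $n$ with $j^2\le I_n<(j+1)^2$, if it is nonempty. The maximal inequalities for sub- and supermartingales, with Theorem 4(2), give
$$\mathbb P\Big(\max_{a\le n\le b}\imath_n>I_b+\epsilon j^2\Big)\le\frac{12I_b}{\epsilon^2j^4},\qquad\mathbb P\Big(\min_{a\le n\le b}\imath_n<I_a-2\epsilon j^2\Big)\le\frac{12I_a}{\epsilon^2j^4}+e^{-\epsilon j^2}.$$
Both bounds are summable in $j$, and the Borel–Cantelli lemma concludes. ∎

## 4. Motivating Examples

Fix $0<\delta<1/2$ and put
$$r_\delta=\sqrt{24\,I\log(2/\delta)}+6\log(2/\delta).$$
By Theorem 4, $|\imath-I|<r_\delta$ with probability at least $1-\delta$.

### 4.1 High-Probability Regret of Exponential Weights

Draw $\theta\in\mathbb R^p$ from a log-concave prior $\pi_0$ and observe $Y_j=\langle a_j,\theta\rangle+N_j$ for $j\le n$. The design is fixed, and the $N_j$ are independent with density $e^{-\ell}$, where $\ell$ is convex.

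Let $\ell_j(\theta)=\ell(Y_j-\langle a_j,\theta\rangle)$. Exponential weights forms $\pi_j\propto\pi_0e^{-\ell_1-\dots-\ell_j}$ and predicts $Y_j$ by the mixture density $\hat p_j$ under $\pi_{j-1}$. Its log-loss regret against $\theta$ is
$$R_n=-\sum_{j\le n}\log\hat p_j(Y_j)-\sum_{j\le n}\ell_j(\theta).$$

**Corollary 8.** *With probability at least $1-\delta$ over $\theta$ and the data,*
$$|R_n-\mathbb ER_n|\le\sqrt{24\,\mathbb ER_n\log(2/\delta)}+6\log(2/\delta).$$
*Moreover, $\operatorname{Var}R_n\le2p$ for every $n$.*

*Proof.* The product of the $\hat p_j(Y_j)$ is the marginal density of the data. Hence $R_n=\imath$ for the signal $X=(\langle a_j,\theta\rangle)_{j\le n}$, whose dimension is at most $p$. Apply Theorems 3 and 4. ∎

Every bound on the expected regret in this model therefore holds with high probability, with the same leading term. Theorem 1 gives only $\operatorname{Var}R_n\le4n$. The classical expansion of Clarke and Barron (1990) is asymptotic and needs a regular model, while Corollary 8 also covers Laplace and uniform noise, and $p\gg n$.

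### 4.2 The Size of Bayesian Credible Regions

Let $g$ be the density of $Y$, and consider the convex likelihood region
$$\mathcal C(y)=\{x:\ f(y-x)\ge e^{I-r_\delta}g(y)\}.$$
The region $\mathcal C(Y)$ contains $X$ with probability at least $1-\delta$. By Markov's inequality its prior mass is at most $e^{-I+r_\delta}$.

Conversely, any region $\mathcal C'(Y)$ with coverage at least $2\delta$ has expected prior mass at least
$$\mathbb E\big[e^{-\imath}\mathbf 1\{X\in\mathcal C'(Y)\}\big]\ge\delta e^{-I-r_\delta}.$$
For large $I$ and any fixed coverage in $(0,1)$, the smallest achievable expected prior mass is thus $e^{-I+O(\sqrt I)}$.

### 4.3 One-Shot Channel Coding

By Shannon (1957), for every $u>0$ there is a code with $M$ words in the support of $X$ and average error at most $\mathbb P(\imath\le\log M+u)+e^{-u}$. So a single use of a log-concave channel transmits $M$ messages with error at most $2\delta$ whenever
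$$\log M\le I-r_\delta-\log(1/\delta).$$
The noise may have arbitrary memory. Theorem 3 also bounds the random-coding function of Gallager (1965): for $\rho>0$,
$$E_0(\rho)=\rho\, I_{1/(1+\rho)}(X;Y)\ge\rho\,I\big(1/(1+\rho)\big).$$

## 5. Proofs of the Main Results

Section 5.1 explains the ideas and their sources. Sections 5.2–5.4 prove Theorems 3–5 in order.

### 5.1 Proof Ideas

Fradelizi et al. (2016) combine a perspective with Prékopa's theorem to show that $\rho\mapsto\rho^d\int f^\rho$ is log-concave. The dimension enters as the Jacobian of a dilation. We use their device twice, once for each integral in Sibson's information. The two dilations cancel on the noise, and only a dilation of the signal remains.

Theorem 4 needs two more facts about the information curve. The first is convexity in the noise level, which we derive from the mismatched-decoding bound of Kaplan and Shamai (1993). Related convexity statements appear in recent entropic B-theorems (arXiv:2612.29265), which we do not use. The second is the doubling inequality $I(3/2)\le3I(1)$. To prove it, we view $\frac32X+N$ as the sum of a signal $X/2$ and a noise $Y$. These are dependent, but their mutual information is exactly $I$.

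For Theorem 5 we reveal $X$ gradually through Gaussian noise, as in stochastic localization (Eldan, 2013). Theorem 4 handles very large and very small noise levels. In between, we use the observation of Hsieh and Cevher (2018) that a Lipschitz bound in the local norm of the potential controls the variance.

**Theorem 9 (Brascamp and Lieb, 1976).** *Let $e^{-\Psi}$ be a probability density with $\Psi\in\mathcal C^2$ convex, and let $F\in\mathcal C^1$ be square integrable. Suppose a function $w\ge0$ satisfies $\langle\nabla F,v\rangle^2\le w\,\langle\nabla^2\Psi\,v,v\rangle$ at every point and for every $v$. Then $\operatorname{Var}F\le\mathbb Ew$.*

This is the usual inequality when $\nabla^2\Psi\succ0$. The general case follows by adding $\epsilon\|\cdot\|^2$ to $\Psi$ and letting $\epsilon\to0$.

### 5.2 Proof of Theorem 3

For $\rho,t>0$ define
$$\Phi(\rho,t)=\log\int\big(\mathbb Ef(y-tX)^{1/\rho}\big)^\rho dy,$$
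so that $\Phi(1,t)=0$. Let $Y_t=tX+N$, let $g_t$ be its density, and let $\imath_t=\log\big(f(N)/g_t(Y_t)\big)$. By Bayes' formula,
$$\Phi(\rho,t)=\log\mathbb E\Big[\big(\mathbb E[e^{(1/\rho-1)\imath_t}\mid Y_t]\big)^\rho\Big].\tag{3}$$
Applying Jensen's inequality to both expectations gives
$$\Phi(\rho,t)\ge(1-\rho)I(t).\tag{4}$$

**Concavity.** Fix $t$. The perspective of $V$ is convex, so Prékopa's theorem shows that
$$F(z,s)=-\log\mathbb E\exp\Big(-sV\Big(\frac{z-tX}s\Big)\Big)$$
is convex on $\mathbb R^d\times(0,\infty)$. Taking the perspective of $F$ in turn, we find that
$$(y,\rho)\mapsto\rho F\Big(\frac y\rho,\frac1\rho\Big)=-\rho\log\mathbb Ef(y-\rho tX)^{1/\rho}$$
is convex. A second application of Prékopa's theorem, integrating over $y$, shows that $\rho\mapsto\Phi(\rho,\rho t)$ is concave.

**Part 1.** Let $\rho\ne1$. Take $\rho'>0$ on the other side of $1$, and write $1=\kappa\rho+(1-\kappa)\rho'$ with $0<\kappa<1$. Concavity and (4) give
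$$0=\Phi(1,t)\ge\kappa\,\Phi(\rho,\rho t)+(1-\kappa)(1-\rho')I(\rho't)=\kappa\big[\Phi(\rho,\rho t)-(1-\rho)I(\rho't)\big].$$
The information curve is continuous by Lemma 13. Letting $\rho'\to1$ yields $\Phi(\rho,\rho t)\le(1-\rho)I(t)$. With $\rho=1/\alpha$ and $t=\alpha$, this reads
$$\frac{\alpha-1}\alpha I_\alpha(X;Y)=\Phi\Big(\frac1\alpha,1\Big)\le\frac{\alpha-1}\alpha I(\alpha),\tag{5}$$
which is part 1.

**Part 2.** First take $\rho=1-\lambda$. Since $u\mapsto u^\rho$ is concave, conditional Jensen in (3) gives $\Phi(\rho,1)\ge\log\mathbb Ee^{\lambda\imath}$. Now use (5) with $\alpha=1/(1-\lambda)$.

Next take $\rho=1/(1-\lambda)$. Since $u\mapsto u^\rho$ is convex, Jensen for the outer expectation gives $\Phi(\rho,1)\ge\rho\log\mathbb Ee^{-\lambda\imath}$. Now use (5) with $\alpha=1-\lambda$.

**Part 3.** By part 2, $\imath$ has exponential moments near zero, and
$$\log\mathbb Ee^{-\lambda(\imath-I)}\le\lambda\big(I(1)-I(1-\lambda)\big).$$
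Divide by $\lambda^2$ and let $\lambda\downarrow0$ to get $\frac12\operatorname{Var}\imath\le\mathrm{df}$. Lemma 13 gives $\mathrm{df}\le k$. ∎

### 5.3 Proof of Theorem 4

**Lemma 10.** *The function $s\mapsto I(1/s)=I(X;X+sN)$ is convex on $(0,\infty)$.*

*Proof.* Fix $s_0>0$ and set
$$\psi_s(x,z)=-\frac s{s_0}V\Big(\frac{z-x}s\Big),\qquad F(z,s)=-\log\mathbb Ee^{\psi_s(X,z)}.$$
By Prékopa's theorem, $F$ is jointly convex. Since $(X+sN,s)$ is affine in $s$, the function
$$L(s)=\mathbb EF(X+sN,s)-\frac s{s_0}h(N)$$
is convex.

We have $\mathbb E\psi_s(X,X+sN)=-(s/s_0)h(N)$, so (2) gives $L(s)\le I(1/s)$ for all $s$. Also $F(z,s_0)=-\log g_{1/s_0}(z/s_0)$, so $L(s_0)=I(1/s_0)$. As $s_0$ was arbitrary, $I(1/s)$ is a supremum of convex functions. ∎

**Lemma 11 (Doubling).** *For all $t>0$, $I(3t/2)\le3I(t)$.*

*Proof.* Replacing $X$ by $tX$, we may take $t=1$. Let $g$ be the log-concave density of $Y$, and set
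$$Z=Y+\tfrac12X=\tfrac32X+N,\qquad m(z)=\mathbb E\,g(z-X/2)^2.$$
Let $X'$ be a copy of $X$, independent of $(X,N)$. Apply Theorem 3(1) with $\alpha=2$ to the channel with signal $X'/2$ and noise $Y$. Together with data processing, this gives
$$2\log\int\sqrt m\le I(X';X'+N+X)\le I(X';X'+N)=I.$$
Gibbs' inequality (1) with $q=\sqrt m$ therefore yields
$$2h(Z)\le-\mathbb E\log m(Z)+I.\tag{6}$$

Now apply (2) to the pair $(X,Z)$ with $\psi(x,z)=2\log g(z-x/2)$. Since $Z-X/2=Y$, we obtain
$$-2h(Y)-\mathbb E\log m(Z)\le I(X;Z)=I(3/2).\tag{7}$$
As $m$ is bounded, (7) shows that $\mathbb E\log m(Z)$ is finite. Adding (6) and (7) gives
$$2\big(I(3/2)-I\big)=2h(Z)-2h(Y)\le I(3/2)+I,$$
which is the claim. ∎

We can now prove the theorem. For $0\le\lambda\le1/3$, write $1-\lambda=(1-3\lambda)\cdot1+3\lambda\cdot\frac23$. The two lemmas give
$$I\Big(\frac t{1-\lambda}\Big)\le(1-3\lambda)I(t)+3\lambda I(3t/2)\le(1+6\lambda)I(t).\tag{8}$$
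Letting $\lambda\downarrow0$ shows that $tI'(t)\le6I(t)$ wherever the derivative exists. The curve is locally Lipschitz by Lemma 13, so part 1 follows.

In particular $I(1-\lambda)\ge(1-\lambda)^6I\ge(1-6\lambda)I$. Substituting this and (8) into Theorem 3(2) gives
$$\log\mathbb Ee^{\lambda(\imath-I)}\le6I\lambda^2\qquad\text{for }|\lambda|\le1/3.$$
Expanding at $\lambda=0$ proves part 2.

For the tails, apply Markov's inequality to $e^{\pm\lambda(\imath-I)}$. If $r\le4I$, take $\lambda=r/(12I)$, which gives the exponent $r^2/(24I)$. If $r>4I$, take $\lambda=1/3$, which gives the exponent $r/3-2I/3\ge r/6$. ∎

### 5.4 Proof of Theorem 5

We first treat a single noise level.

**Lemma 12.** *Let $(X,Y)$ be jointly log-concave, and let $Z=X+G$ with $G$ an independent standard Gaussian vector. Put $\Delta=\mathbb E[X\mid Z,Y]-\mathbb E[X\mid Z]$. Then*
$$\operatorname{Var}\|\Delta\|^2\le4\,\mathbb E\|\Delta\|^2.$$

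*Proof.* It suffices to prove this with $Y+B'_\epsilon$ in place of $Y$, where $B'$ is an independent Brownian motion. Indeed, $\mathbb E[X\mid Z,Y+B'_\epsilon]$ is a martingale as $\epsilon$ decreases, and it converges in $L^4$ to $\mathbb E[X\mid Z,Y]$.

After this replacement, $(Z,Y)$ has a density $e^{-\Psi(z,y)}$ with $\Psi$ smooth and convex and $\nabla^2\Psi$ bounded. These properties and the exponential decay of the density justify the differentiations under the integral below. Differentiating the Gaussian convolution gives
$$\nabla_z\Psi=z-\mathbb E[X\mid z,y],\qquad H:=\nabla^2_{zz}\Psi=\mathrm{Id}-\operatorname{Cov}(X\mid z,y)\preceq\mathrm{Id}.$$

Let $e^{-\bar\Psi}$ be the density of $Z$, and let $\mathbb E_z$ and $\operatorname{Var}_z$ refer to the law of $Y$ given $Z=z$. Then
$$\Delta=\nabla\bar\Psi-\nabla_z\Psi,\qquad\mathbb E_z\Delta=0,\qquad\nabla^2\bar\Psi=\mathbb E_zH-\mathbb E_z\Delta\Delta^\top.\tag{9}$$
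Put $\phi=\|\Delta\|^2$ and $\bar\phi(z)=\mathbb E_z\phi$. By (9), $\Delta$ is the gradient in $z$ of the conditional log-density and has conditional mean zero. Hence, for every vector $u$,
$$\langle\nabla\bar\phi,u\rangle=\mathbb E_z\big[\phi\,\langle\Delta,u\rangle\big]-2\,\mathbb E_z\langle Hu,\Delta\rangle.\tag{10}$$

Fix $z$, $u$ and $\tau\in\mathbb R$, and consider $F=\langle\Delta,u\rangle+\tau\phi$ as a function of $y$. Its gradient is $-\nabla^2_{yz}\Psi\,\xi$, where $\xi=u+2\tau\Delta$. Since $\nabla^2\Psi\succeq0$,
$$\langle\nabla_yF,v\rangle^2\le\langle H\xi,\xi\rangle\,\langle\nabla^2_{yy}\Psi\,v,v\rangle\quad\text{for all }v.$$
Theorem 9 gives $\operatorname{Var}_zF\le\mathbb E_z\langle H\xi,\xi\rangle$. Expanding both sides and using (9), (10) and $H\preceq\mathrm{Id}$, we get
$$2\tau\langle\nabla\bar\phi,u\rangle\le\langle\nabla^2\bar\Psi\,u,u\rangle+\tau^2w(z),\qquad w(z)=4\bar\phi(z)-\operatorname{Var}_z\phi.$$

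As $\tau$ is arbitrary, $w\ge0$ and $\langle\nabla\bar\phi,u\rangle^2\le w\,\langle\nabla^2\bar\Psi\,u,u\rangle$. A second application of Theorem 9, now to the law of $Z$, gives
$$\operatorname{Var}\bar\phi(Z)\le4\,\mathbb E\phi-\mathbb E\operatorname{Var}_Z\phi.$$
The law of total variance concludes. ∎

We turn to the theorem, and write $I=I(X;Y)$ and $\imath=\imath(X;Y)$. An invertible affine map does not change $\imath$, so we may assume that $X$ has mean zero and identity covariance. Let $B$ be an independent Brownian motion in $\mathbb R^k$, and set
$$\theta_t=tX+B_t,\qquad\jmath_t=\imath(\theta_t;Y),\qquad t_0=1/k,\qquad t_1=k^3.$$
We bound the three terms in $\imath=\jmath_{t_0}+(\jmath_{t_1}-\jmath_{t_0})+(\imath-\jmath_{t_1})$.

**Large noise.** The Gaussian maximum entropy bound gives $I(X;\theta_{t_0})\le\frac k2\log(1+t_0)\le\frac12$. The density of $\theta_{t_0}$ given $Y$ is an average of its densities given $X$. By convexity of $u\mapsto u^{4/3}$ and Theorem 4(3),
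$$\mathbb Ee^{\jmath_{t_0}/3}\le\mathbb Ee^{\imath(X;\theta_{t_0})/3}\le e^{1/2}.$$
Also $\mathbb Ee^{-\jmath_{t_0}}\le1$, as for any information density. Hence $\operatorname{sd}(\jmath_{t_0})\le C$.

**Intermediate noise.** Let $a_t=\mathbb E[X\mid\theta_t,Y]$, $\bar a_t=\mathbb E[X\mid\theta_t]$ and $\Delta_t=a_t-\bar a_t$. Define
$$M_t(\theta,y)=\mathbb E\big[e^{\langle\theta,X\rangle-t\|X\|^2/2}\mid Y=y\big],$$
and let $\bar M_t(\theta)$ be the corresponding unconditional expectation. Then $\jmath_t=\log M_t(\theta_t,Y)-\log\bar M_t(\theta_t)$.

Itô's formula gives $d\log M_t=\langle a_t,d\theta_t\rangle-\frac12\|a_t\|^2dt$, and likewise for $\bar M_t$ with $\bar a_t$. Subtracting,
$$d\jmath_t=\langle\Delta_t,d\tilde B_t\rangle+\tfrac12\|\Delta_t\|^2dt,\qquad d\tilde B_t=d\theta_t-a_t\,dt.$$
The innovation process $\tilde B$ is a Brownian motion in the filtration generated by $Y$ and $\theta$ (Liptser and Shiryaev, 2001, Chapter 7). Since $\mathbb E\|\Delta_t\|^2\le k$, the stochastic integral is a square-integrable martingale. Taking expectations and using data processing,
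$$\int_{t_0}^{t_1}\mathbb E\|\Delta_t\|^2dt\le2I.$$
Lemma 12, applied to $(\sqrt t\,X,Y)$, gives $\operatorname{sd}(\|\Delta_t\|^2)\le2\sqrt{\mathbb E\|\Delta_t\|^2/t}$. By the Itô isometry and the Minkowski and Cauchy–Schwarz inequalities,
$$\operatorname{sd}(\jmath_{t_1}-\jmath_{t_0})\le\sqrt{2I}+\int_{t_0}^{t_1}\sqrt{\frac{\mathbb E\|\Delta_t\|^2}t}\,dt\le\sqrt{2I}+\sqrt{8I\log k}.$$

**Small noise.** Let $G=B_{t_1}/t_1$, which has covariance $k^{-3}\mathrm{Id}$. Then $\jmath_{t_1}=\imath(X+G;Y)$, and writing out the densities gives
$$\imath-\jmath_{t_1}=\imath\big(G;(X+G,Y)\big)-\imath(G;X+G).$$
Both terms on the right come from log-concave channels in which the Gaussian vector is the signal. The noise is $(X,Y)$ in the first and $X$ in the second.

The second term has mean $\gamma=h(X+G)-h(X)$, which is at most $9+\log(2\sqrt k)$ by Lemma 14. The first has mean $\gamma+I-\mathbb E\jmath_{t_1}\le\gamma+I$. Theorem 4(2) gives
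$$\operatorname{sd}(\imath-\jmath_{t_1})\le\sqrt{12(\gamma+I)}+\sqrt{12\gamma}.$$
Adding the three standard deviations proves the theorem. ∎

## 6. Conclusion

For a log-concave signal in independent log-concave noise, the information density concentrates at the scale of the square root of its mean. The underlying comparison of Rényi and Shannon information is sharp, and it recovers the variance bounds for log-concave potentials and, when $1/\eta$ is an integer, for exp-concave ones. Two questions remain open. We have not removed the logarithm for general jointly log-concave pairs. We have also not determined the best constant in $\operatorname{Var}\imath\le CI$ for channels, which lies between $2$ and $12$.

## Appendix A. Entropy of Log-Concave Sums

Both lemmas use the standard fact that a log-concave law has at least as much entropy as any law it dominates in the convex order.

**Lemma 13.** *For a log-concave channel and $0<s\le t$,*
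$$0\le I(t)-I(s)\le k\log(t/s).$$

*Proof.* We may assume that $X$ is centered. Let $e^{-W}$ be the density of $tX+N$. The function $u\mapsto\mathbb EW(uX+N)$ is convex, and by Jensen's inequality it is smallest at $u=0$. So it is nondecreasing for $u\ge0$, and (1) gives
$$h(sX+N)\le\mathbb EW(sX+N)\le\mathbb EW(tX+N)=h(tX+N).$$

For the upper bound, rotate so that $X$ takes values in $\mathbb R^k\times\{0\}$, and split $N=(N',N'')$ accordingly. Then
$$h(tX+N)=h(N'')+k\log t+h(X+N'/t\mid N'').$$
Given $N''$, the vector $N'$ is log-concave. The first part, with the roles of signal and noise exchanged, shows that the last term is nonincreasing in $t$. ∎

**Lemma 14.** *Let $X$ be log-concave in $\mathbb R^k$ with mean zero and identity covariance. Let $G$ be an independent centered Gaussian vector with covariance $k^{-3}\mathrm{Id}$. Then $h(X+G)-h(X)\le9+\log(2\sqrt k)$.*

*Proof.* Consider the compact convex set
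$$\mathcal K=\big\{\mathbb E[\chi(X)X]:\ |\chi|\le1,\ \mathbb E\chi(X)=0\big\}.$$
For a unit vector $u$, the density of $\langle u,X\rangle$ is at most $1$ (Lovász and Vempala, 2007, Lemma 5.5). Let $b$ be its median. Taking $\chi=\operatorname{sign}(\langle u,X\rangle-b)$ shows that the support function of $\mathcal K$ at $u$ is at least $\mathbb E|\langle u,X\rangle-b|\ge1/4$. So $\mathcal K$ contains the ball of radius $1/4$.

Thus, for $\|v\|\le1/4$, we can write $\pm v=\mathbb E[(1\pm\chi(X))X]$, where $1\pm\chi$ are probability densities with respect to the law of $X$. For $s>0$ and convex $W$ bounded below, Jensen's inequality gives
$$\tfrac12W(x+sv)+\tfrac12W(x-sv)\le\mathbb EW(x+sX).$$
Let $\xi$ be symmetric and independent of $X$, with $\|\xi\|\le s/4$, and let $X'$ be an independent copy of $X$. The last display and convexity give
$$\mathbb EW(X+\xi)\le\mathbb EW(X+sX')\le\mathbb EW((1+s)X).$$
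Choosing $e^{-W}$ to be the density of $(1+s)X$ and using (1), we get $h(X+\xi)\le h(X)+ks$.

Now let $K=\lceil k^{3/2}\|G\|\rceil$. Then $\mathbb EK\le2\sqrt k$, and comparison with a geometric law bounds its Shannon entropy by $H(K)\le1+\log\mathbb EK$. Given $K$, the previous bound applies to $\xi=G$ with $s=4Kk^{-3/2}$. Hence
$$h(X+G)\le h(X+G\mid K)+H(K)\le h(X)+8+1+\log(2\sqrt k).\qquad∎$$
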